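# The Information Bottleneck with Many Weak Independent Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much can be learned about a Gaussian vector $Y$ from $k$ attributes of a correlated Gaussian vector $X$, when the attributes are independent, are conditionally independent given $X$, and carry at most $\delta$ nats each, but are otherwise arbitrary. As $\delta\to0$, the answer is governed by $\lambda=k\delta/\ln(1/\delta)$ rather than by the total rate $k\delta$. Whenever $\lambda\to0$, the optimum is asymptotic to $\sigma_1^2\lambda\ln(1/\lambda)$, where $\sigma_1$ is the largest canonical correlation. All of $I(X;Y)$ can be recovered if and only if $\liminf\lambda\ge1$. In particular, a fixed rate $R$ split evenly among $k$ attributes retains only $(1+o(1))\,\sigma_1^2R\ln\ln k/\ln k$ nats. The converses follow from an inequality that holds for every source.**

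## I. Introduction

A learned representation is often required to consist of separate attributes of the data, none of which says anything about the others. It is then natural to ask whether the information in a representation can be spread thinly over many such attributes without becoming less useful.

Huang, Wornell, and Zheng [1, Sec. III-C] pose an information bottleneck problem with this kind of separation. For a Gaussian pair $(X,Y)$ and the chain $U\leftrightarrow X\leftrightarrow Y$, they maximize $I(U;Y)$ over $U=(U_1,\dots,U_k)$ whose components are independent, are conditionally independent given $X$, and satisfy $I(X;U_i)\le\delta=\epsilon^2/2$. For $U$ jointly Gaussian with $X$, they obtain $\delta\sum_{i\le k}\sigma_i^2+o(\delta)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations. A finite-alphabet counterpart, based on local $\chi^2$ geometry, is developed in [2].

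In the jointly Gaussian model, the number of informative attributes cannot exceed the dimension of $X$. We remove that restriction on $U$ and let $k$ grow arbitrarily as $\delta\to0$. Writing $I_k(\delta)$ for the resulting optimum and

$$\lambda\triangleq\frac{k\delta}{\ln(1/\delta)},$$

we show that

$$I_k(\delta)\sim\sigma_1^2\,\lambda\ln\frac1\lambda\quad\text{if }\lambda\to0,\qquad\qquad I_k(\delta)\to I(X;Y)\iff\liminf\lambda\ge1. \tag{1}$$

To our knowledge, the converses previously available use only the total rate $k\delta$. They are the Gaussian bottleneck curve [3] and its tangent $\sigma_1^2k\delta$ at the origin [4]. By (1), these overestimate $I_k(R/k)$ by an unbounded factor.

Several related ideas are known. Rare events can defeat a local analysis under a mutual information constraint [5], and a single threshold quantizer attains the slope $\sigma_1^2$ (see [6, Prop. B.8]). This is the case $k=1$ of (1). Independent signals that need not be conditionally independent are studied in [7], [8]. The logarithm in $\lambda$ resembles the one in the Kahn–Kalai–Linial theorem on influences [9], although our proof does not use hypercontractivity.

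Section II develops the consequences of the two independence conditions. Section III proves the general inequality. Section IV gives a matching construction, proves (1), and obtains the same threshold for the two-sided problem of [1, Sec. III-D]. Section V interprets the results for disentangled representations.

## II. Multi-Attribute Analysis Framework

Until Section IV, $X$ has an arbitrary law $\mu$ on a standard Borel space.

**Definition 1.** A vector $U=(U_1,\dots,U_k)$ is a *$(k,\delta)$-attribute* of $X$ if: 1) the $U_i$ are mutually independent; 2) $I(X;U_i)\le\delta$ for all $i$; and 3) the $U_i$ are mutually independent given $X$. We let $I_k(\delta)$ be the supremum of $I(U;Y)$ over such $U$ with $U\leftrightarrow X\leftrightarrow Y$.

These conditions give $I(U;X)=\sum_iI(U_i;X)\le k\delta$. They are preserved when each $U_i$ is quantized, so we take the $U_i$ to be finite-valued without changing the supremum. Appending constant components shows that $I_k(\delta)$ is nondecreasing in $k$.

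A finite-valued $U_i$ can also be replaced by an equivalent standard normal variable, drawn from an interval assigned to its value. Thus the normalization $U\sim\mathtt N(\mathbf 0,\mathbf I)$ of [1] costs nothing, and only *joint* Gaussianity with $X$ has been dropped.

Throughout, $\delta\le1/e$ and $L\triangleq\ln(k/\delta)$. We write $C$ for absolute constants, and $a\lesssim b$ for $a\le Cb$. Let $Q_i$ be the law of $U_i$, let $Q=\prod_iQ_i$, and let $\mathbb E_i$ denote expectation over $v\sim Q_i$, with $\mathbb E_i[h;B]=\mathbb E_i[h\mathbb 1_B]$. Set

$$P_i(B|x)=\mathbb P(U_i\in B\mid X=x),\qquad f_i(v,x)=\frac{P_i(\{v\}|x)}{Q_i(v)}.$$

We use two convex functions,

$$\kappa(s)=s\ln s-s+1,\qquad \omega(t)=\begin{cases}t^2,&|t|\le1,\\ 2|t|-1,&|t|>1.\end{cases}$$

The function $\omega$ is $2$-Lipschitz, and elementary calculus gives

$$\min\{t^2,|t|\}\le\omega(t)\le\min\{t^2,2|t|\},\qquad \omega(s-1)\le4\kappa(s),\qquad s\le\kappa(s)+2, \tag{2a}$$

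$$\frac{(s-1)^2}{2\max\{s,1\}}\le\kappa(s)\le\min\{(s-1)^2,\,(s-1)\ln s\}. \tag{2b}$$

Let $d_i(x;B)=\mathbb E_i[\kappa(f_i(\cdot,x));B]$, and write $d_i(x)$ when $B$ is the whole alphabet. Condition 2 and Jensen's inequality give

$$\int d_i\,d\mu\le\delta,\qquad d_i(x;B)\ge Q_i(B)\,\kappa\!\left(\frac{P_i(B|x)}{Q_i(B)}\right). \tag{3}$$

A *weight* is a measure $\nu=\phi\mu$ with $0\le\phi\le M$ and total mass $\pi>0$. It plays the role of an unnormalized posterior for $X$. The following lemma is the main way in which we combine Conditions 1 and 3.

**Lemma 1.** *Let $\mathcal J\subset\{1,\dots,k\}$, and let $c>0$ and sets $B_i$ satisfy $cQ_i(B_i)\le1/2$ for $i\in\mathcal J$. With sums over $\mathcal J$, define*

$$\ell_i(x)=c\big(P_i(B_i|x)-Q_i(B_i)\big),\quad W=\sum_i\ln(1+\ell_i),\quad \Delta=\sum_i\ell_i-W,\quad \Theta=e^W-1-W.$$

*Then:*

*(a) $0\le\Delta\le\sum_i\omega(\ell_i)$ and $\int\Theta\,d\mu=\int\Delta\,d\mu$.*

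*(b) $\int\omega\big(\sum_i\ell_i\big)d\mu\lesssim\sum_i\int\omega(\ell_i)\,d\mu$.*

*(c) Every weight satisfies $\int W\,d\nu\le\pi\ln(M/\pi)$.*

*(d) If $cQ_i(B_i)\le1/n$ with $n\ge100$, then $\omega(\ell_i)\lesssim c\,d_i(\cdot\,;B_i)/\ln n$.*

*Proof.* Conditional independence, followed by independence, gives

$$\int e^W d\mu=\mathbb E\prod_i\Big(1+c\big(\mathbb 1_{U_i\in B_i}-Q_i(B_i)\big)\Big)=1.$$

Since $W+\Delta$ has mean zero, $\int\Theta\,d\mu=-\int W\,d\mu=\int\Delta\,d\mu$. The rest of (a) is the bound $0\le t-\ln(1+t)\le\omega(t)$ for $t\ge-1/2$.

Part (b) follows from (a) and $\omega(W+\Delta)\le\omega(W)+2\Delta\lesssim\Theta+\Delta$. Part (c) is Jensen's inequality together with $\int e^Wd\nu\le M$.

For (d), write $\ell_i=a(s-1)$ with $a=cQ_i(B_i)$, so that $c\,d_i(\cdot\,;B_i)\ge a\kappa(s)$ by (3). If $s\le\sqrt n$, then $\omega(\ell_i)\le a^2(s-1)^2\le2a\kappa(s)/\sqrt n$. Otherwise $\omega(\ell_i)\le2as\le2a\kappa(s)/(\frac12\ln n-1)$. □

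## III. Information Revealed by Weak Attributes

We show that a $(k,\delta)$-attribute says little about a coarse label, except on an event where it spends nearly $\ln k$ additional nats describing $X$. We reveal the components in random order, a device familiar from pinning arguments [10], and discard any value of $X$ whose posterior density becomes too large. The first two subsections bound the effect of revealing one more component. Sums over $i$ range over a set $\mathcal J$, and $n\ge100$ is a parameter.

### A. Small Updates

A weight $\nu$ predicts that $U_i$ has density $1+g_i$ with respect to $Q_i$, where

$$g_i(v)=\frac1\pi\int f_i(v,\cdot)\,d\nu-1.$$

In the notation of Lemma 1, $\int\ell_i\,d\nu=c\pi\,\mathbb E_i[g_i;B_i]$.

**Lemma 2.** *There is a function $\Gamma_{\mathcal J}\ge0$, with $\int\Gamma_{\mathcal J}\,d\mu\lesssim|\mathcal J|\delta/\ln n$, such that every weight satisfies*

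$$\pi\sum_i\mathbb E_i\,\omega(g_i)\lesssim\int\Gamma_{\mathcal J}\,d\nu+n\delta ML^2. \tag{4}$$

*Proof.* The left side is at most $4k\pi$, so we may assume $\ln(M/\pi)\le L$. Let $\chi_i(v)=\int\omega(f_i(v,\cdot)-1)\,d\mu$. By (2a), (3), and Jensen's inequality,

$$\chi_i\le4,\qquad\mathbb E_i\chi_i\le4\delta,\qquad\omega(g_i)\le(M/\pi)\chi_i.$$

For each $b\in\{4,2,1,\frac12,\dots\}$ with $b\ge\delta/k$, define the class $\mathcal C_i=\{v:b/2<\chi_i(v)\le b\}$. There are $O(L)$ classes, and they do not depend on $\nu$. Symbols in no class contribute at most $\delta M$ to (4).

Fix a class, and put $w=8\delta/b$ and $a=bM/\pi$. Then

$$Q_i(\mathcal C_i)\le w,\qquad\omega(g_i)\le a\ \text{ on }\mathcal C_i,\qquad\pi aw=8\delta M,\qquad a\ge\delta/k. \tag{5}$$

First apply Lemma 1(a), (c), and (d) with $c=1/(nw)$ and $B_i=\mathcal C_i\cap\{g_i>0\}$. This gives

$$\pi\sum_i\mathbb E_i[g_i^+;\mathcal C_i]=\frac1c\int(W+\Delta)\,d\nu\lesssim\pi nwL+\frac1{\ln n}\int\sum_id_i(\cdot\,;\mathcal C_i)\,d\nu.$$

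Next use the same $c$ with $B_i=\mathcal C_i$, and denote the resulting $\Theta$ by $\Theta_b$. Since $-\sum_i\ell_i\le-W\le1+\Theta_b$,

$$-\pi\sum_i\mathbb E_i[g_i;\mathcal C_i]\le\pi nw+nw\int\Theta_b\,d\nu.$$

Combining these through $|g|=2g^+-g$, we obtain

$$\pi\sum_i\mathbb E_i[|g_i|;\mathcal C_i]\lesssim\pi nwL+\int\Gamma^b\,d\nu,\qquad\Gamma^b\triangleq nw\,\Theta_b+\frac{\sum_id_i(\cdot\,;\mathcal C_i)}{\ln n}. \tag{6}$$

Set $\Gamma_{\mathcal J}=\sum_b\Gamma^b$, which does not depend on $\nu$ or $M$. By Lemma 1(a) and (d), $\int\Gamma^bd\mu\lesssim\sum_i\int d_i(\cdot\,;\mathcal C_i)\,d\mu/\ln n$. The classes are disjoint, so $\Gamma_{\mathcal J}$ has the required mean.

It remains to bound the contribution of each class to (4) by $C\big(\int\Gamma^bd\nu+n\delta ML\big)$. If $a\ge1$, this follows from (5), (6), and $\omega(g)\le2|g|$.

Suppose $a<1$, so that $|g_i|\le\sqrt a$ on $\mathcal C_i$. Let $C_0$ be an absolute constant, chosen below. Symbols with $|g_i|\le C_0a$ satisfy $\omega(g_i)\le C_0a|g_i|$, and multiplying (6) by $C_0a$ handles them.

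For $s\ge C_0a$, take $c=1/(2w)$ and $B_i=\mathcal C_i\cap\{\pm g_i>s\}$, with the same sign for all $i$. Put $\zeta=c\sum_iQ_i(B_i)$. Convexity and $\omega(0)=0$ give $\int\omega(\ell_i)\,d\mu\le cQ_i(B_i)\,b$. Hence, by Jensen's inequality and Lemma 1(b),

$$\min\{s^2\zeta^2,s\zeta\}\le\omega\Big(\frac1\pi\int\sum_i\ell_i\,d\nu\Big)\le\frac M\pi\int\omega\Big(\sum_i\ell_i\Big)d\mu\le C_1a\zeta$$

for an absolute constant $C_1$. Choosing $C_0>C_1$ forces $\zeta\le C_1a/s^2$. Thus

$$\sum_iQ_i\big(\mathcal C_i\cap\{|g_i|>s\}\big)\lesssim wa/s^2.$$

Each dyadic range $s<|g_i|\le2s$ therefore contributes $O(\pi wa)=O(\delta M)$. By (5), there are $O(L)$ such ranges between $C_0a$ and $\sqrt a$. □

### B. Large Updates

Large upward jumps in the mass of a weight are negligible when the updated weight is capped.

**Lemma 3.** *Let $\nu=\phi\mu$ be a weight, let $r_i(v)\ge0$, and suppose that*

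$$0\le\phi_{i,v}\le\min\{\phi f_i(v,\cdot),\,Mr_i(v)\}.$$

*Then $\pi_i(v)\triangleq\int\phi_{i,v}\,d\mu$ satisfies*

$$\Omega\triangleq\sum_i\mathbb E_i[\pi_i;\pi_i>8\pi]\lesssim n\delta ML+\frac\pi n\sum_i\mathbb E_i\,\kappa(r_i).$$

*Proof.* Since $\Omega\le k\pi$, we may again assume $\ln(M/\pi)\le L$. Let $B_i=\{\pi_i>8\pi\}$, so that $\pi\sum_iQ_i(B_i)\le\Omega/8$. On $B_i$ we have $1+g_i>8$. Jensen's inequality and (3) then give

$$Q_i(B_i)\le\mathbb E_i\,\kappa(1+g_i)\le w\triangleq\delta M/\pi.$$

Let $A_i=\{x:P_i(B_i|x)>nw\}$. By (3), $d_i\ge nw$ on $A_i$, so $\mu(A_i)\le\pi/(nM)$. We use the bound $Mr_i(v)$ on $A_i$ and the bound $\phi f_i(v,\cdot)$ off $A_i$. With $r_i\le\kappa(r_i)+2$, this yields

$$\Omega\le\Omega'+\frac\pi n\sum_i\mathbb E_i\,\kappa(r_i)+\frac{\Omega}{4n},\qquad\Omega'\triangleq\sum_i\int_{A_i^{\mathrm c}}P_i(B_i|\cdot)\,d\nu. \tag{7}$$

Take $c=1/(nw)$ in Lemma 1. For $p\ge0$ and $0\le q\le1/2$,

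$$\ln(1+p-q)\ge\ln(1+p)+\ln(1-q)\ge(\ln2)\,(p\,\mathbb 1_{p\le1}-2q).$$

Apply this with $p=cP_i(B_i|x)$ and $q=cQ_i(B_i)$, sum over $i$, and integrate against $\nu$. Lemma 1(c) gives $\Omega'\le\Omega/4+n\delta ML/\ln2$. Substituting in (7) completes the proof. □

### C. The Label Inequality

We call $Z$ a *label of size $N$* if $U\leftrightarrow X\leftrightarrow Z$ and $Z$ has a conditional density $p(z|x)\le1$ with respect to a measure $\rho$ of total mass $N$. Its marginal density is denoted $m(z)$. For example, any $N$-valued output of a channel from $X$ is such a label, with $\rho$ the counting measure.

**Theorem 1.** *Let $U$ be a $(k,\delta)$-attribute of $X$, let $Z$ be a label of size $N$, and let $n\ge100$ and $\tau>e$. There is an event $\mathcal E$, determined by $(U,X,Z)$ and independent randomness, such that*

$$\mathbb P(\mathcal E)\le\frac{I(U;X)-I(U;Z)}{\ln\tau-1}, \tag{8a}$$

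$$I(U;Z)\le\mathbb E\Big[\mathbb 1_{\mathcal E}\ln\frac C{m(Z)}\Big]+C\Big(\frac{k\delta}{\ln n}+\frac{k\delta L}n+Nn\tau\delta L^3\Big). \tag{8b}$$

*Proof.* Reveal the components of $u$ in a uniformly random order, and let $\mathcal J_t$ be the set of indices still hidden after $t$ steps. Fix $z$, write $m=m(z)$, and define

$$F_t(x)=\prod_{i\notin\mathcal J_t}f_i(u_i,x),\qquad G_t=\frac1m\int p(z|\cdot)\,F_t\,d\mu.$$

Let $\mathbb E_Q$ average over the order and over $u\sim Q$. Under $\mathbb E_Q$, both $F_t(x)$ and $G_t$ are martingales of mean one. Independence gives $\int F_t\,d\mu=1$, so $G_t\le1/m$. Moreover,

$$D_z\triangleq D(P_{U|Z=z}\|Q)=\mathbb E_Q\,\kappa(G_k)=\sum_{t<k}\mathbb E_Q\big[G_t\,\kappa(G_{t+1}/G_t)\big], \tag{9}$$

and $I(U;Z)=\int m(z)D_z\,d\rho$.

Call $x$ *retained at time $t$* if $F_s(x)\le\tau G_s$ for all $s\le t$. Let $\mathcal E$ be the event that $X$ is not retained at time $k$ when $(u,z)=(U,Z)$, and put $p_z=\mathbb P(\mathcal E\mid Z=z)$.

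*Probability of $\mathcal E$.* Given $Z=z$ and the order, $F_t/G_t$ is the density of the joint law of $X$ and the revealed components with respect to the product of their two marginals. Splitting $\mathcal E$ according to the first time this ratio exceeds $\tau$ shows that $\mathcal E$ has probability at most $p_z/\tau$ under the product law. By data processing,

$$I(U;X\mid Z=z)\ge p_z\ln\tau+(1-p_z)\ln(1-p_z)\ge p_z(\ln\tau-1).$$

Since $I(U;X|Z)=I(U;X)-I(U;Z)$, this proves (8a).

*The discarded mass.* Values of $z$ with $m<\delta$ have $mD_z\le m\ln(1/m)\le\delta L$, and contribute at most $N\delta L$ to $I(U;Z)$. So assume $m\ge\delta$, and define

$$\phi_t(x)=p(z|x)\,F_t(x)\,\mathbb 1\{x\text{ retained at time }t\},\qquad\pi^{(t)}=\int\phi_t\,d\mu.$$

Then $\phi_t\le\tau G_t$, $\pi^{(t)}\le mG_t\le1$, $\pi^{(0)}=m$, and $\mathbb E_Q\pi^{(k)}=m(1-p_z)$.

Let $\Psi(s)=2m\,\kappa\big(\frac{s+m}{2m}\big)$. On $[0,1]$, the function $m\kappa(s/m)$ is at most $C\Psi(s)$ and has slope at most $\ln(1/m)$. Comparing its values at $mG_k$ and $\pi^{(k)}$ gives

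$$mD_z\le mp_z\ln(1/m)+C\,\mathbb E_Q\Psi(\pi^{(k)}). \tag{10}$$

*The retained mass.* We have $\Psi(m)=0$, $\Psi'\ge-\ln2$, and

$$\Psi(s')-\Psi(s)=\Psi'(s)(s'-s)+(s+m)\,\kappa\Big(\frac{s'+m}{s+m}\Big).$$

For $0<s\le1$ and $0\le s'\le1$, (2b) bounds the last term by $7s\,\omega(s'/s-1)$ if $s'\le8s$, and by $s'\ln(2/m)\le2Ls'$ otherwise.

Condition on the first $t$ steps. If $\pi^{(t)}=0$, the mass stays zero. Otherwise $\phi_t\mu$ is a weight with $M=\tau G_t$ and $\pi=\pi^{(t)}$. Let $\pi_i(v)$ and $r_i(v)$ be the values of $\pi^{(t+1)}$ and $G_{t+1}/G_t$ when the next step reveals $u_i=v$. The hypothesis of Lemma 3 then holds.

The mass discarded in this step is $e_i=\pi(1+g_i)-\pi_i\ge0$, and $\mathbb E_i\pi_i=\pi-\mathbb E_ie_i$. Since $\omega$ is Lipschitz,

$$\mathbb E_i\Psi(\pi_i)-\Psi(\pi)\lesssim\mathbb E_ie_i+\pi\,\mathbb E_i\,\omega(g_i)+L\,\mathbb E_i[\pi_i;\pi_i>8\pi].$$

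Average over $i\in\mathcal J_t$, apply Lemmas 2 and 3, and sum the expectations over $t$. The resulting terms are bounded as follows.

- The terms $e_i$ sum to $mp_z$.
- For the terms containing $\Gamma_{\mathcal J_t}$, we use $\mathbb E_Q[\phi_t(x)\mid\text{order}]\le p(z|x)$.
- For the terms containing $M$, we use $\mathbb E_QG_t=1$ and $\sum_{t<k}(k-t)^{-1}\le L$.
- For the terms containing $r_i$, we use $\pi^{(t)}\le mG_t$ and (9).

Altogether,

$$\mathbb E_Q\Psi(\pi^{(k)})\lesssim mp_z+\sum_{t<k}\frac1{k-t}\,\mathbb E_Q\!\int\Gamma_{\mathcal J_t}\,p(z|\cdot)\,d\mu+n\tau\delta L^3+\frac Ln\,mD_z.$$

Substitute this in (10) and integrate against $\rho$. Because $\Gamma_{\mathcal J}$ does not depend on $z$, the second term integrates to $O(k\delta/\ln n)$. The last integrates to at most $(L/n)\,I(U;Z)\le k\delta L/n$. This proves (8b). □

Taking $\tau=ek^{1-\eta}$ and $n=k^{\eta/3}$ gives the form that we use below.

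**Corollary 1.** *Fix $\eta\in(0,1)$ and $\beta>0$. Let $\delta\to0$ with $k\ge\delta^{-\beta}$ and $N\le(\ln k)^{O(1)}$. Then eventually*

$$\mathbb P(\mathcal E)\le\frac{k\delta-I(U;Z)}{(1-\eta)\ln k},\qquad I(U;Z)\le\mathbb E\Big[\mathbb 1_{\mathcal E}\ln\frac C{m(Z)}\Big]+\frac{Ck\delta}{\eta\ln k}.$$

## IV. The Multi-Attribute Bottleneck for Gaussian Pairs

Now let $(X,Y)$ be a fixed jointly Gaussian pair of vectors, whitened so that each is standard normal. Let $\mathbf B=\mathbb E[YX^{\mathrm T}]$ be the canonical dependence matrix of [1], and assume that its largest singular value satisfies $0<\sigma_1<1$. Let $S=S(X)$ and $T=T(Y)$ be the first pair of canonical variables, which are standard normal with correlation $\sigma_1$. All limits are taken as $\delta\to0$, with $k$ varying arbitrarily.

We use the following strong data processing inequality (see [4], [5]). For vectors, it follows from the entropy decay of the Ornstein–Uhlenbeck semigroup given by the Gaussian logarithmic Sobolev inequality [11].

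**Lemma 4.** *If a jointly Gaussian pair $(X,Y)$ has largest canonical correlation $\sigma$, then $I(U;Y)\le\sigma^2I(U;X)$ for every $U\leftrightarrow X\leftrightarrow Y$.*

### A. First-Arrival Attributes

Any quantizer with small cells can be converted into attributes, using the classical representation of a discrete variable by its hazard rates. Let $p_\delta\in(0,1)$ solve $p_\delta\ln(e/p_\delta)=\delta$. Then $kp_\delta\sim\lambda$.

**Lemma 5.** *Let $J=J(X)\in\{1,\dots,k,\infty\}$ satisfy $\mathbb P(J=i)\le p_\delta$ for $i\le k$. Then $J$ is a function of some binary $(k,\delta)$-attribute of $X$.*

*Proof.* Let $q_i=\mathbb P(J=i\mid J\ge i)$, with $q_i=0$ if the conditioning event is null. Set $U_i=0$ for $i<J$ and $U_i=1$ for $i=J$. For $i>J$, draw $U_i\sim\mathrm{Bernoulli}(q_i)$ independently. The $U_i$ are independent given $X$, and $J$ is the position of the first $1$.

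Given $U_1,\dots,U_{i-1}$, the probability that $U_i=1$ equals $q_i$ whether or not a $1$ has occurred. Hence the $U_i$ are independent. Finally, with $h$ the binary entropy function and $p_i=\mathbb P(J=i)\le q_i$,

$$I(X;U_i)=\mathbb P(J\ge i)\,h(q_i)\le p_i\ln(e/q_i)\le p_i\ln(e/p_i)\le\delta.\qquad\square$$

### B. The Low-Information Regime

**Theorem 2.** *If $\lambda\to0$, then $I_k(\delta)\sim\sigma_1^2\,\lambda\ln(1/\lambda)$.*

*Proof.* For the lower bound, choose $s$ with $\mathbb P(S>s)=kp_\delta$, so that $s^2/2\sim\ln(1/\lambda)$. Divide $\{S>s\}$ into $k$ cells of equal probability, and put $J=\infty$ elsewhere. The attribute of Lemma 5 determines whether $S>s$. Any law with mean $a$ has divergence at least $a^2/2$ from $\mathtt N(0,1)$, so

$$I(U;Y)\ge kp_\delta\,D(P_{T|S>s}\|P_T)\ge kp_\delta\,\sigma_1^2s^2/2\sim\sigma_1^2\lambda\ln(1/\lambda).$$

For the upper bound, pass to a subsequence along which either $\ln k=o(\ln(1/\delta))$, or $k\ge\delta^{-\beta}$ for some fixed $\beta>0$. In the first case $\lambda\ln(1/\lambda)\sim k\delta$, and Lemma 4 suffices.

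In the second case, fix $\theta\in(\sigma_1,1)$ and let $\hat X=\theta X+\sqrt{1-\theta^2}\,\xi$, with $\xi$ an independent standard normal vector. The channel from $X$ to $Y$ can be realized by adding independent noise of covariance $\mathbf I-\theta^{-2}\mathbf B\mathbf B^{\mathrm T}$ to $\theta^{-1}\mathbf B\hat X$. Lemma 4 then gives

$$I(U;Y)\le(\sigma_1/\theta)^2\,I(U;\hat X). \tag{11}$$

Let $Z=\hat X$ if $\|\hat X\|\le L$, and let $Z$ be an extra symbol otherwise. By data processing,

$$I(U;\hat X)-I(U;Z)\le\mathbb E\big[D(P_{X|\hat X}\|P_X);\ \|\hat X\|>L\big]=O(e^{-L^2/4})=o(\lambda). \tag{12}$$

Take $\rho$ to be a unit mass at the extra symbol, plus the multiple of Lebesgue measure on the ball for which $p(z|x)=\exp\big(-\|z-\theta x\|^2/(2-2\theta^2)\big)$. Then $Z$ is a label of size $L^{O(1)}=(\ln k)^{O(1)}$, and $m(z)$ is a fixed multiple of $e^{-\|z\|^2/2}$ on the ball. For fixed $\eta\in(0,1)$, the moment $\mathbb E[m(Z)^{-(1-\eta)}]=\int m^\eta d\rho$ is therefore bounded.

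Write $t=\mathbb P(\mathcal E)$. Corollary 1 and Jensen's inequality give

$$I(U;Z)\le\frac t{1-\eta}\ln\frac{C'}t+O(\lambda), \tag{13}$$

where $C'$ and the implied constant do not depend on $k$, $\delta$, or $U$.

If $I(U;Z)>\lambda\ln(1/\lambda)$, then

$$k\delta-I(U;Z)\le\lambda\ln(\lambda/\delta)\le\lambda\ln k,$$

so Corollary 1 gives $t\le\lambda/(1-\eta)$. By (13), it follows in all cases that

$$I(U;Z)\le\big((1-\eta)^{-2}+o(1)\big)\,\lambda\ln(1/\lambda).$$

Combine this with (11) and (12), and let $\eta\to0$ and $\theta\to1$. □

Two special cases show how the efficiency of the attributes falls as they multiply. For fixed $0\le\beta<1$ and fixed $R>0$,

$$I_k(\delta)\sim(1-\beta)\,\sigma_1^2\,k\delta\quad\text{if }k=\delta^{-\beta+o(1)},\qquad\qquad I_k(R/k)\sim\sigma_1^2R\,\frac{\ln\ln k}{\ln k}. \tag{14}$$

For fixed $k$, the coefficient $\sum_{i\le k}\sigma_i^2$ of the jointly Gaussian problem is thus replaced by $k\sigma_1^2$. The attributes that attain Theorem 2 all depend on the first canonical variable alone.

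### C. The Threshold for Full Recovery

For the two-sided problem, let $\bar I_k(\delta)$ be the supremum of $I(U;V)$ over chains $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$ in which $U$ and $V$ are $(k,\delta)$-attributes of $X$ and $Y$, respectively.

**Theorem 3.** *Each of $I_k(\delta)$ and $\bar I_k(\delta)$ tends to $0$ if and only if $\lambda\to0$, and tends to $I(X;Y)$ if and only if $\liminf\lambda\ge1$.*

*Proof.* Since $\bar I_k\le I_k\le I(X;Y)$, it suffices to prove upper bounds for $I_k$ and lower bounds for $\bar I_k$.

If $\lambda\to0$, then $I_k\to0$ by Theorem 2. Suppose instead that $\lambda$ stays bounded away from zero along a subsequence. Lemma 5 then lets $U$ and $V$ determine $\mathbb 1_{S>s}$ and $\mathbb 1_{T>s}$ for some fixed $s$. These indicators are dependent, so $\bar I_k\not\to0$.

Suppose $\liminf\lambda\ge1$. Fix $N$-valued quantizations $Z_X$ of $X$ and $Z_Y$ of $Y$. Cut each cell of $Z_X$ into pieces of probability $p_\delta$ and one smaller remainder. Number as many full pieces as possible, up to $k$, and put $J=\infty$ elsewhere. Then

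$$\mathbb P(J=\infty)\le\max\{1-kp_\delta,\ Np_\delta\}\to0.$$

Lemma 5 gives $U$ with $H(Z_X|U)\to0$, and likewise $V$ with $H(Z_Y|V)\to0$. Hence $\liminf\bar I_k\ge I(Z_X;Z_Y)$, which can be made arbitrarily close to $I(X;Y)$.

Finally, suppose that $I(U;Y)\to I(X;Y)$ along a subsequence with $\lambda\le\lambda_0$, where $0<\lambda_0<1$. After appending constant components, we may assume $\lambda\to\lambda_0$. Then $\ln k\sim\ln(1/\delta)$.

Let $X'$ be a conditionally independent copy of $X$ given $U$. We have $\mathbb E\,D(P_{Y|X}\|P_{Y|U})=I(X;Y|U)\to0$. By Pinsker's inequality and the triangle inequality, the expected total variation distance between $P_{Y|X}(\cdot|X)$ and $P_{Y|X}(\cdot|X')$ tends to zero. Given $X$, the law of $T$ is $\mathtt N(\sigma_1S(X),1-\sigma_1^2)$. Therefore $S(X)-S(X')\to0$ in probability.

Let $Z$ and $Z'$ quantize $S(X)$ and $S(X')$ into $N$ equiprobable intervals, with $N$ fixed. Then $\mathbb P(Z\ne Z')\to0$, so Fano's inequality gives $I(U;Z)\to\ln N$. Corollary 1, with $m=1/N$, now implies

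$$\ln N\le\frac{\lambda_0}{1-\eta}\ln(CN)+\frac{C\lambda_0}\eta.$$

This is false for $\eta<1-\lambda_0$ and $N$ large. □

Thus $(1+o(1))\,\delta^{-1}\ln(1/\delta)$ attributes are necessary and sufficient for full recovery. When $\lambda$ converges to a point of $(0,1)$, Theorem 3 keeps both optima away from $0$ and from $I(X;Y)$. We have not determined their limiting values in that range.

## V. Connection to Disentangled Representations

Condition 3 says that the encoder is factorized, and Condition 1 says that its output has zero total correlation. Together they describe the target of methods such as FactorVAE [12]. The following example shows that the loss in (14) requires both conditions.

**Example 1.** *Without Condition 1, take $U_i=\sqrt{2\delta}\,S+\xi_i$, with independent standard normal $\xi_i$ and $k\delta=R$. These observations have total signal-to-noise ratio $2R$, so $I(U;Y)$ is a positive constant.*

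*Without Condition 3, append $k-1$ independent standard normal variables to $(S+\xi_1)/\sqrt2$, and apply an orthogonal matrix whose first column is constant. The resulting components are independent and carry $O(1/k)$ nats each, and again $I(U;Y)$ is a positive constant.*

With both conditions in force, the loss is not specific to Gaussian data.

**Corollary 2.** *For every pair $(X,Y)$ with $I(X;Y)<\infty$, we have $I_k(\delta)\to0$ whenever $\delta\to0$ and $k\delta=o(\ln(1/\delta))$.*

*Proof.* Given $\gamma>0$, choose a finite quantization $Z$ of $Y$ with $I(X;Y|Z)\le\gamma$. Then $I(U;Y)\le I(U;Z)+\gamma$. Appending constant components, we may assume $k\ge1/\delta$ while keeping $\lambda\to0$. Corollary 1 gives $I(U;Z)=O(\lambda)\to0$. □

Consequently, an exactly disentangled representation of bounded total rate can retain a fixed amount of information about $Y$ only if some single coordinate carries an amount of information about $X$ that is bounded away from zero. Our proof uses exact mutual independence, and does not address representations with small positive total correlation.

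## References

[1] S.-L. Huang, G. W. Wornell, and L. Zheng, "Gaussian universal features, canonical correlations, and common information," in *Proc. Inform. Theory Workshop (ITW)*, Guangzhou, China, Nov. 2018.

[2] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[3] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Machine Learning Res.*, vol. 6, pp. 165–188, 2005.

[4] E. Erkip and T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inform. Theory*, vol. 44, no. 3, pp. 1026–1040, 1998.

[5] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[6] V. Bansal, P. Sharma Poudel, and J. G. Scott, "Intrinsic information rates of summaries in simulation-based inference," arXiv:2610.34703, 2026.

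[7] K. He, F. Sandomirskiy, and O. Tamuz, "Private private information," *J. Political Economy*, vol. 134, no. 5, pp. 1561–1606, 2026.

[8] C. Tosh, P. Greengard, B. Goodrich, A. Gelman, A. Vehtari, and D. Hsu, "The piranha problem: Large effects swimming in a small pond," arXiv:2105.13445, 2021.

[9] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *Proc. Symp. Found. Comput. Sci. (FOCS)*, 1988, pp. 68–80.

[10] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, pp. 385–403, 2008.

[11] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, no. 4, pp. 1061–1083, 1975.

[12] H. Kim and A. Mnih, "Disentangling by factorising," in *Proc. Int. Conf. Machine Learning (ICML)*, 2018.
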